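# A short proof of the polyhedral description of tolerance regions for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the tolerance region of an optimal traveling salesman tour. For a given edge set, this is the closed convex hull of the length vectors obtained by changing one of those edges within its tolerances. Libura, van der Poort, Sierksma and van der Veen described the region by a nonredundant system of linear inequalities. We give a short proof of their theorem that includes nonredundancy and allows zero and infinite tolerances. One formula writes every strict solution of the system as a convex combination of single-edge changes, so no extreme points, extreme directions or duality are needed. For completeness, we also derive their bounds on the tolerances and on the $l_\infty$ stability radius from a given set of $k$ shortest tours.

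## 1. Introduction

In 1998, Libura, van der Poort, Sierksma and van der Veen [7] investigated what a list of $k$ shortest tours reveals about the stability of an optimal solution of the Traveling Salesman Problem (TSP). The length vectors under which a fixed tour stays optimal form its *stability region*. The *tolerances* measure how far this region extends along the coordinate axes through the given length vector. The *tolerance region* is the closed convex hull of these one-dimensional sections. The *stability radius* measures how large an arbitrary perturbation may be without leaving the stability region.

A formula for the tolerances of the TSP is due to Libura [6]; see Jäger and Turkensteen [4] for tolerances of sets of elements. The stability radius was studied by Leontev [5] and by Sotskov et al. [9], and a recent treatment for 0/1 polytopes is given by Friedlander [3]. The principal structural result of [7], and the one with the longest proof, is Theorem 11. It gives a complete and nonredundant system of inequalities for the tolerance region, and it is the subject of this note.

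The inequalities have a classical counterpart in linear programming, the *100 percent rule* of Bradley et al. [2]: simultaneous cost changes preserve optimality if the fractions of the individual ranges that they use sum to at most one. Convex hulls of unions of sets in complementary coordinate subspaces have also been described in much greater generality. Balas et al. [1] treat polytopes, and Tawarmalani et al. [10] treat orthogonal disjunctions.

What complicates the tolerance region is that all of its generating sections are unbounded, and that tolerances may be zero or infinite. The proof in [7], the only earlier proof of the full statement known to us, has three stages. It determines the extreme points and directions and invokes the representation of a polyhedron by points and directions. It then constructs two families of multipliers, case by case. Finally, it proves nonredundancy separately for the different types of inequalities.

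We show that the first stage can be dropped and the second replaced by one formula. Since the region is closed, it suffices to treat points that satisfy the inequalities strictly. Such a point uses less than 100 percent of the tolerances. Sharing the remainder equally gives every edge a positive weight, and dividing each change by its weight gives the desired convex combination.

Using fractions of tolerances as weights is the idea behind the 100 percent rule. The link between positive weights and the relative interior of a convex hull is also classical (see Rockafellar [8, Section 6]). Our test vectors for nonredundancy are adapted from [7], with a scaling that covers single edges and larger sets at once. The contribution is thus the shorter argument, and none of the cited results is used in it.

Sections 2 and 3 introduce suitable coordinates and compute the tolerances. The main proof is in Section 4.1. Section 4.2 covers the stability radius.

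## 2. Definitions and a basic identity

Let $G=(V,E)$ be a Hamiltonian graph on $n\geq3$ vertices with length vector $d\in\mathbb R^E$. Let $\mathscr H$ be its set of tours, regarded as edge sets, and put $L_d(H):=\sum_{e\in H}d(e)$. We fix an optimal tour $H_{(1)}$, which need not be unique. For $H\in\mathscr H$, define

$$g(H):=L_d(H)-L_d(H_{(1)})\geq0,\qquad D(H):=H\otimes H_{(1)},$$

where $\otimes$ denotes symmetric difference. A *set of $k$-best tours* is a set $\mathscr H(k)$ of $k$ tours, including $H_{(1)}$, none of which is longer than any tour outside the set. We put $L_k:=\max\{g(H):H\in\mathscr H(k)\}$. The minimum of an empty set is $\infty$.

Let $X\subseteq E$ be nonempty. A *perturbation* is a vector $\Delta\in\mathbb R^E$ that vanishes outside $X$. The *stability region* $S(H_{(1)},X)\subseteq\mathbb R^X$ consists of the restrictions $(d+\Delta)_X$ for which $H_{(1)}$ is optimal under $d+\Delta$. The *upper* and *lower tolerances* $u(e),l(e)\in[0,\infty]$ are the suprema of the amounts by which $d(e)$ alone can be raised and lowered, respectively, with $H_{(1)}$ remaining optimal.

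We record a perturbation by its *signed coordinates* $x\in\mathbb R^X$:

$$x(e):=\begin{cases}\Delta(e)&\text{if }e\in X\cap H_{(1)},\\-\Delta(e)&\text{if }e\in X\setminus H_{(1)}.\end{cases}$$

The map $x\mapsto(d+\Delta)_X$ consists of sign changes and a translation. It therefore preserves convex hulls, closures and $l_\infty$-distances. We write $x(Y):=\sum_{e\in Y}x(e)$ for $Y\subseteq X$, and $\chi_e$ for the unit vector of $e$.

Edges common to $H$ and $H_{(1)}$ cancel when the two lengths are compared, so

$$L_{d+\Delta}(H)-L_{d+\Delta}(H_{(1)})=g(H)-x(D(H)\cap X).$$

In signed coordinates, the stability region is thus the closed convex set given by

$$x(D(H)\cap X)\leq g(H)\qquad\text{for all }H\in\mathscr H.\tag{1}$$

## 3. Perturbing a single edge

For $e\in E$, define

$$t(e):=\min\{g(H):H\in\mathscr H,\ e\in D(H)\}\in[0,\infty].$$

Let $Z$ be the set of edges that lie in some but not all optimal tours. Let $X_{\rm f}$ be the set of edges of $X$ that lie in some but not all tours. The following known facts can be read off from (1).

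**Theorem 1** ([6, 7]). *If $e\in H_{(1)}$, then $u(e)=t(e)$ and $l(e)=\infty$. Otherwise, $l(e)=t(e)$ and $u(e)=\infty$. For $e\in X$, we have $t(e)<\infty$ exactly when $e\in X_{\rm f}$, and $t(e)=0$ exactly when $e\in Z$.*

**Proof.** For $X=\{e\}$, system (1) reduces to $x(e)\leq t(e)$, which gives the tolerances. The value $t(e)$ is finite exactly when some tour differs from $H_{(1)}$ at $e$. It is zero exactly when some optimal tour does. □

A set of $k$-best tours determines the truncated values $t_k(e):=\min\{t(e),L_k\}$, as follows.

**Corollary 2** ([7, Corollary 3]). *If $e\in D(H)$ for some $H\in\mathscr H(k)$, then*

$$t(e)=\min\{g(H):H\in\mathscr H(k),\ e\in D(H)\}.$$

*Otherwise $t(e)\geq L_k$, with strict inequality if the set of $k$ shortest tours is unique.*

**Proof.** We have $g\leq L_k$ on $\mathscr H(k)$ and $g\geq L_k$ outside it. An outside tour with $g=L_k$ could replace a longest member of $\mathscr H(k)$, which uniqueness excludes. □

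## 4. Perturbing several edges

### 4.1. Tolerance regions

With clconv denoting the closure of the convex hull, the *tolerance region* is

$$T(H_{(1)},X):=\operatorname{clconv}\bigcup_{e\in X}\{d_X+s\chi_e:\ s\in\mathbb R,\ -l(e)\leq s\leq u(e)\}.$$

The sets in this union are the halflines ($e\in X_{\rm f}$) and lines ($e\notin X_{\rm f}$) used to define the region in [7]. For any $\tau:X\to[0,\infty]$, put

$$A(\tau):=\{s\chi_e:\ e\in X,\ s\in\mathbb R,\ s\leq\tau(e)\}.$$

By Theorem 1, the tolerance region is $\operatorname{clconv}A(t)$ in signed coordinates.

A system of inequalities is *nonredundant* if each of its inequalities is violated by some point that satisfies all the others. The next theorem contains the whole argument.

**Theorem 3.** *Let $X$ be a nonempty finite set, let $\tau:X\to[0,\infty]$, and put $P:=\{e\in X:0<\tau(e)<\infty\}$. Then $\operatorname{clconv}A(\tau)$ is the solution set of the nonredundant system*

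$$x(e)\leq0\qquad\text{for }e\in X\text{ with }\tau(e)=0,\tag{2a}$$

$$\sum_{e\in Y}\frac{x(e)}{\tau(e)}\leq1\qquad\text{for }\emptyset\neq Y\subseteq P.\tag{2b}$$

**Proof.** Rescale the coordinates in $P$ so that $\tau=1$ on $P$. Then (2b) reads $x(Y)\leq1$. Every point of $A(\tau)$ satisfies (2), and hence so does every point of its closed convex hull.

Conversely, a solution $x$ is the limit of the strict solutions $x-(\varepsilon,\dots,\varepsilon)$ as $\varepsilon\downarrow0$. It therefore suffices to show that every strict solution $x$ lies in $\operatorname{conv}A(\tau)$. Let $Y:=\{e\in P:x(e)>0\}$. Then $x(Y)<1$, also when $Y$ is empty. Put

$$\delta:=\frac{1-x(Y)}{|X|},\qquad w(e):=\begin{cases}x(e)+\delta&\text{if }e\in Y,\\ \delta&\text{if }e\in X\setminus Y.\end{cases}$$

These weights are positive and sum to one, and

$$x=\sum_{e\in X}w(e)\left(\frac{x(e)}{w(e)}\,\chi_e\right).\tag{3}$$

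Each point in parentheses belongs to $A(\tau)$. Indeed, $x(e)/w(e)<1=\tau(e)$ for $e\in Y$, and every other $e$ has $x(e)\leq0$ or $\tau(e)=\infty$.

It remains to prove nonredundancy. If $\tau(e)=0$, then $\chi_e$ violates inequality (2a) for $e$ and no other inequality. For any nonempty $Y\subseteq P$, let $z$ equal $1$ on $Y$ and $-1$ elsewhere. For every $W\subseteq P$,

$$z(W)=|W\cap Y|-|W\setminus Y|=|Y|-|W\otimes Y|.$$

Hence $z/(|Y|-\tfrac12)$ satisfies (2a), and it violates inequality (2b) for $W$ exactly when $W=Y$. □

Returning to the original coordinates gives the theorem of Libura et al.

**Theorem 4** ([7, Theorem 11]). *For every optimal tour $H_{(1)}$ and every nonempty $X\subseteq E$, the region $T(H_{(1)},X)$ consists of the vectors $(d+\Delta)_X$ for which $\Delta$ vanishes outside $X$ and*

$$\Delta(e)\leq u(e)\qquad\text{for }e\in X_{\rm f}\cap H_{(1)},\tag{4a}$$

$$\Delta(e)\geq-l(e)\qquad\text{for }e\in X_{\rm f}\setminus H_{(1)},\tag{4b}$$

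$$\sum_{e\in Y\cap H_{(1)}}\frac{\Delta(e)}{u(e)}-\sum_{e\in Y\setminus H_{(1)}}\frac{\Delta(e)}{l(e)}\leq1\qquad\text{for }Y\subseteq X_{\rm f}\setminus Z,\ |Y|\geq2.\tag{4c}$$

*This system is nonredundant.*

**Proof.** Take $\tau=t$ on $X$ in Theorem 3. By Theorem 1, $P=X_{\rm f}\setminus Z$. Up to positive factors, (2a) and the cases $|Y|=1$ of (2b) state $x(e)\leq t(e)$ once for each $e\in X_{\rm f}$. These are (4a) and (4b). The cases $|Y|\geq2$ are (4c). □

**Example.** In the six-city instance of [7], take $X=\{\{1,6\},\{3,6\},\{5,6\}\}$, in this order. The first and third edges lie in $H_{(1)}$, the second does not, and $t=(2,2,4)$ on $X$.

The perturbation $\Delta_X=(1,3,1)$ uses the fractions $\frac12,0,\frac14$ of the tolerances. Thus $\delta=\frac1{12}$, and (3) gives

$$(1,3,1)=\tfrac7{12}\left(\tfrac{12}7,0,0\right)+\tfrac1{12}(0,36,0)+\tfrac4{12}(0,0,3).$$

The perturbation $(1,3,2)$ also satisfies (4). Here the first and third edges each require weight at least $\frac12$, leaving none for the second. This point is reached only by taking the closure.

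When only $\mathscr H(k)$ is available, one uses the region $T_k(H_{(1)},X)$, which is $\operatorname{clconv}A(t_k)$ in signed coordinates. The same theorem describes it.

**Corollary 5** (cf. [7, Corollaries 12 and 14]). *We have $T_k(H_{(1)},X)\subseteq T(H_{(1)},X)\subseteq S(H_{(1)},X)$. A nonredundant system for $T_k(H_{(1)},X)$ is obtained as follows.*

1. *If $L_k=0$, take $\Delta(e)\leq0$ for $e\in X\cap H_{(1)}$ and $\Delta(e)\geq0$ for $e\in X\setminus H_{(1)}$.*
2. *If $L_k>0$, take (4), with $X_{\rm f}$ replaced by $X$ and with $u(e)$ and $l(e)$ replaced by $t_k(e)$.*

**Proof.** We have $A(t_k)\subseteq A(t)$, and $A(t)$ lies in the closed convex set (1). This proves the inclusions. Now apply Theorem 3 with $\tau=t_k$, which is finite on $X$. If $L_k=0$, then $P=\emptyset$. Otherwise $P=X\setminus Z$. □

### 4.2. Stability balls

The $l_\infty$ *stability radius* $r_d(H_{(1)},X)$ is the supremum of all $\rho\geq0$ for which the closed $l_\infty$-ball of radius $\rho$ about $d_X$ lies in $S(H_{(1)},X)$. Theorems 17 and 18 of [7] follow from (1) by testing a ball against one halfspace at a time. This argument is standard; compare [9] and [3, Lemma 2.2].

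For $\mathscr F\subseteq\mathscr H$, define

$$R(\mathscr F):=\min\left\{\frac{g(H)}{|D(H)\cap X|}:\ H\in\mathscr F,\ D(H)\cap X\neq\emptyset\right\},$$

and put $b:=|X\cap H_{(1)}|+\min\{n,|X\setminus H_{(1)}|\}\geq1$.

**Theorem 6.** *For every nonempty $X\subseteq E$ and every set $\mathscr H(k)$ of $k$-best tours, the $l_\infty$ stability radius satisfies*

$$\min\{R(\mathscr H(k)),\,L_k/b\}\ \leq\ r_d(H_{(1)},X)=R(\mathscr H)\ \leq\ R(\mathscr H(k)).$$

**Proof.** The maximum of $x(D(H)\cap X)$ over $\|x\|_\infty\leq\rho$ is $\rho\,|D(H)\cap X|$. By (1), the ball therefore lies in the stability region exactly when $\rho\leq R(\mathscr H)$. This proves the equality.

The upper bound holds because $\mathscr H(k)\subseteq\mathscr H$. For the lower bound, a tour $H\notin\mathscr H(k)$ has $g(H)\geq L_k$ and

$$|D(H)\cap X|=|(H_{(1)}\setminus H)\cap X|+|(H\setminus H_{(1)})\cap X|\leq b.\qquad\square$$

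The denominator in [7, Theorem 18] is $|X\cap H_{(1)}|+\min\{n,|X|\}$. It is at least $b$, so the bound stated there follows.

**Example (continued).** According to [7], $L_5=4$ and $R(\mathscr H(5))=1$. Since $b=3$, the five best tours already show that $r_d(H_{(1)},X)=1$.

## 5. Summary and conclusions

We have reproved the nonredundant description of the tolerance region for arbitrary real lengths, any optimal tour and any nonempty edge set. After a change of signs, completeness of the system is the convex combination (3). Nonredundancy follows by counting a symmetric difference. The same argument describes the region determined by a set of $k$-best tours.

Apart from the bound $|H|\leq n$ in Theorem 6, no property of Hamiltonian cycles was used. The proofs of Theorems 1 and 4 and of their corollaries therefore apply to minimizing a sum of weights over any nonempty family of subsets of a finite set.
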